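\documentclass[12pt,a4paper,fleqn]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\as}{\stackrel{a.s.}{\rightarrow}}
\newcommand{\bSigma}{\mathbf{\Sigma}}
\newcommand{\bOne}{\mathbf{1}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\hbw}{\hat{\mathbf{w}}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bu}{\mathbf{u}}
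\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bS}{\mathbf{S}}

\title{Dynamic Shrinkage of the High-Dimensional Minimum-Variance Portfolio: An Elementary Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bodnar, Parolya and Thors\'en determined the optimal intensities for shrinking the sample global minimum variance (GMV) portfolio, period after period, towards the portfolio currently held. We give a short proof of their theorem that quotes nothing from random matrix theory. It consists of one leave-one-out identity and a crude bound on a smallest eigenvalue, and its only external tool is Burkholder's inequality. The theorem for non-overlapping samples is obtained at full strength: almost sure convergence, $4+\varepsilon$ moments, an unknown mean, an arbitrary covariance matrix and all concentration ratios in $(0,1)$. The same identity covers overlapping samples. It shows that one constant in the theorem stated for that case is incorrect, and we prove the corrected statement under the original assumptions.
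\end{abstract}

{\small\textbf{\textit{Keywords}:} Minimum variance portfolio; shrinkage estimator; high-dimensional asymptotics; leave-one-out; overlapping samples}

\textbf{JEL classification:} G11, C13, C55, C58

\section{Introduction}\label{sec:intro}

Consider $p$ assets whose returns have a positive definite covariance matrix $\bSigma$. A portfolio is a vector $\bw$ with $\bw^\top\bOne_p=1$, and its variance is $\bw^\top\bSigma\bw$ (cf., \citet{markowitz}). The global minimum variance (GMV) portfolio and its variance are
\begin{equation}\label{gmv}
\bw_{GMV}=\frac{\bSigma^{-1}\bOne_p}{\bOne_p^\top\bSigma^{-1}\bOne_p}
\quad\text{and}\quad
V_{GMV}=\frac{1}{\bOne_p^\top\bSigma^{-1}\bOne_p},
\end{equation}
and any other portfolio has the relative loss $r_{\bw}=\bw^\top\bSigma\bw/V_{GMV}-1$. An investor who has observed the returns $\by_s$, $s\in J$, with sample mean $\bar\by_J$, can estimate $\bw_{GMV}$ by
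\begin{equation}\label{sample}
\hbw_J=\frac{\bS_J^{-1}\bOne_p}{\bOne_p^\top\bS_J^{-1}\bOne_p}
\quad\text{with}\quad
\bS_J=\frac{1}{|J|-1}\sum_{s\in J}(\by_s-\bar\by_J)(\by_s-\bar\by_J)^\top .
\end{equation}

The distribution of $\hbw_J$ under normality is derived by \citet{okhrin}. Its relative loss does not vanish when $p$ is proportional to $|J|$, and \citet{frahm} and \citet{bps} reduce the loss by shrinking $\hbw_J$ towards a fixed target. \citet{bpt} make the procedure dynamic by taking the previous estimate as the target. Their Theorem 2.1 gives the almost sure deterministic equivalents of the optimal shrinkage intensities for non-overlapping samples, and their Theorem 2.5 addresses overlapping ones. (All references to that paper are to its arXiv version.)

The difficulty of these theorems lies in the limits of bilinear forms in inverse sample covariance matrices. \citet{bpt} obtain them from the lemmas of \citet{bop} and the resolvent theorem of \citet{rubio}. Related limits are found in \citet{bmp} and \citet{stark}, among others.

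In the present paper everything is proved from first principles. We show that, for a fixed target $\bb$ and any two samples $J$ and $L$, almost surely
\begin{equation}\label{key}
\frac{\bb^\top\bSigma\hbw_J}{V_{GMV}}\to1
\quad\text{and}\quad
\frac{\hbw_L^\top\bSigma\hbw_J}{V_{GMV}}-\frac{1}{1-c_{JL}}\to0,
\quad\text{where}\quad c_{JL}=\frac{p\,|J\cap L|}{|J|\,|L|}.
\end{equation}
Both limits come from one identity, in which $L$ may be empty, equal to $J$, disjoint from $J$, or anything in between. Once \eqref{key} is known, each theorem is a brief computation with inner products. Formulas of the type \eqref{key} are known for regression fits on overlapping subsamples (see, \citet{lejeune}, \citet{patil}, \citet{bellec}, \citet{pintelas}). Our contributions are the short proof and the correction that \eqref{key} forces on Theorem 2.5 of \citet{bpt}.

Section \ref{sec:main} states the two theorems. Section \ref{sec:comparison} compares the proof with the existing ones and records the origin of its ingredients, and Section \ref{sec:summary} concludes. The complete proofs are in the appendix.

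\section{Dynamic shrinkage of GMV portfolio}\label{sec:main}

The portfolio is rebalanced a fixed number $T$ of times. Period $i$ supplies $n_i$ new observations, and we write $N_i=n_1+\dots+n_i$ and $N_0=0$. The returns satisfy
\begin{equation}\label{model}
\by_s=\boldsymbol{\mu}+\bSigma^{1/2}\bx_s,\qquad s=1,\dots,N_T,
\end{equation}
where the entries of all the $\bx_s$ are independent with mean zero and variance one, and their absolute moments of order $4+\varepsilon$ are bounded by a constant, for some $\varepsilon>0$. This includes the i.i.d.\ model of \citet{bpt}. The mean $\boldsymbol{\mu}$, the matrix $\bSigma$ and the nonrandom initial portfolio $\bb$ may vary with $p$.

All limits are taken as $p\to\infty$. Almost sure statements will come from the Borel--Cantelli lemma, so no relation between the data for different $p$ is needed, and the sequence may equally be indexed by a sample size. It is part of each statement that the inverses and quotients in it exist almost surely for all large $p$.

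\subsection{Dynamic GMV portfolio from non-overlapping samples}

Let $\hbw_{S;n_i}$ be the estimator \eqref{sample} for $J=\{N_{i-1}+1,\dots,N_i\}$. Starting from $\hbw_{SH;n_0}=\bb$, the investor holds
\begin{equation}\label{recursion}
\hbw_{SH;n_i}=\psi_{n_i}^*\hbw_{S;n_i}+(1-\psi_{n_i}^*)\hbw_{SH;n_{i-1}},
\end{equation}
where the intensity that minimizes the variance of this combination is
\begin{equation}\label{intensity}
\psi_{n_i}^*=\frac{\hbw_{SH;n_{i-1}}^\top\bSigma(\hbw_{SH;n_{i-1}}-\hbw_{S;n_i})}
{(\hbw_{SH;n_{i-1}}-\hbw_{S;n_i})^\top\bSigma(\hbw_{SH;n_{i-1}}-\hbw_{S;n_i})}.
\end{equation}

\begin{theorem}[\citealp{bpt}, Theorem 2.1]\label{th1}
Assume \eqref{model}, let $r_0=r_{\bb}$ be bounded in $p$, and let $p/n_i\to c_i\in(0,1)$ for $i=1,\dots,T$. Define
\begin{equation}\label{limits1}
\psi_i^*=\frac{(1-c_i)r_{i-1}}{(1-c_i)r_{i-1}+c_i}
\quad\text{and}\quad
r_i=(\psi_i^*)^2\frac{c_i}{1-c_i}+(1-\psi_i^*)^2r_{i-1}.
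\end{equation}
Then $|\psi_{n_i}^*-\psi_i^*|\as0$ and $|r_{\hbw_{SH;n_i}}-r_i|\as0$ for $i=1,\dots,T$.
\end{theorem}

\begin{remark}
By \eqref{key}, the errors of $\bb,\hbw_{S;n_1},\dots,\hbw_{S;n_T}$ are asymptotically orthogonal, and \eqref{limits1} weights them by their reciprocal losses. For $r_0>0$ the recursion has the solution $1/r_i=1/r_0+\sum_{j=1}^i(1/c_j-1)$.
\end{remark}

\subsection{Dynamic GMV portfolio from overlapping samples}

Now let $\hbw_{S;N_i}$ be the estimator \eqref{sample} for $J=\{1,\dots,N_i\}$. Using it in place of $\hbw_{S;n_i}$ in \eqref{recursion} and \eqref{intensity} defines the portfolios $\hbw_{SH;N_i}$ and the intensities $\Psi_{N_i}^*$.

\begin{theorem}\label{th2}
Assume \eqref{model}, let $R_0=r_{\bb}$ be bounded in $p$, and let $p/N_i\to C_i\in(0,1)$ for $i=1,\dots,T$. Starting from $\beta_0=1$, define
\begin{align}
K_i&=\beta_{i-1}+\frac{1-\beta_{i-1}}{1-C_i},\qquad
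\Psi_i^*=\frac{(R_{i-1}+1)-K_i}{(R_{i-1}+1)+(1-C_i)^{-1}-2K_i},\label{limits2}\\
R_i&=(\Psi_i^*)^2\frac{C_i}{1-C_i}+(1-\Psi_i^*)^2R_{i-1}+2\Psi_i^*(1-\Psi_i^*)(K_i-1),\label{limits3}
\end{align}
and $\beta_i=(1-\Psi_i^*)\beta_{i-1}$. Then $|\Psi_{N_i}^*-\Psi_i^*|\as0$ and $|r_{\hbw_{SH;N_i}}-R_i|\as0$ for $i=1,\dots,T$.
\end{theorem}

The limits $C_i$ need not be distinct, so the later periods may be arbitrarily short. Two remarks relate this result to the original one.

\begin{remark}\label{rem:false}
Theorem 2.5 of \citet{bpt} has the same formulas for $\Psi_i^*$ and $R_i$, with $K_i=\beta^*_{i-1;0}+\sum_{j=1}^{i-1}\beta^*_{i-1;j}D_{j,i}$. Here the weights $\beta^*_{i-1;j}$ sum to one, $\beta^*_{i;0}$ obeys the recursion for $\beta_i$, and $D_{j,i}$ stands for the limit of $\hbw_{S;N_j}^\top\bSigma\hbw_{S;N_i}/V_{GMV}$. Theorem \ref{th2} is therefore their statement with
\begin{equation}\label{Dtrue}
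D_{j,i}=\frac{1}{1-C_i}
\end{equation}
in place of their value
\begin{equation}\label{Dprinted}
1-\frac{2(1-C_j)}{(1-C_j)+(1-C_i)\frac{C_j}{C_i}+\sqrt{\bigl(1-\frac{C_j}{C_i}\bigr)^2+4(1-C_i)\frac{C_j}{C_i}}}.
\end{equation}
With \eqref{Dprinted} the statement is false. Take $R_0=1$, $C_1=1/2$ and $C_2=1/4$, so that $\Psi_1^*=R_1=1/2$. Theorem \ref{th2} gives $K_2=7/6$ and $\Psi_{N_2}^*\as2/3$, whereas \eqref{Dprinted} leads to $(1+\sqrt7)/(1+2\sqrt7)\approx0.58$.
\end{remark}

\begin{remark}
The value \eqref{Dtrue} can be checked independently for normal returns. In that case $\hbw_{S;N_j}$ and $\hbw_{S;N_i}$ are both unbiased, and the mean and covariance matrix of the larger sample form a complete sufficient statistic. The conditional expectation of $\hbw_{S;N_j}$ given this statistic is thus $\hbw_{S;N_i}$. With the moments in \citet{okhrin}, we get for $j\le i$
\[
\E\,\hbw_{S;N_j}^\top\bSigma\hbw_{S;N_i}=\E\,\hbw_{S;N_i}^\top\bSigma\hbw_{S;N_i}=\frac{N_i-2}{N_i-p-1}\,V_{GMV}.
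\]
This agrees with \eqref{Dtrue}, while \eqref{Dprinted} is always below one. The discrepancy arises in the second lemma of the appendix of \citet{bpt}. The term $k_{n,n+m}\bI$ in the deterministic equivalent used there lacks the factor $m/(n+m-1)$, which does appear in the equation defining $k_{n,n+m}$.
\end{remark}

\section{Comparison with existing proofs}\label{sec:comparison}

The existing route to Theorem \ref{th1} passes through \citet{bps} and \citet{bop}. It requires the following steps.
\begin{enumerate}
\item A deterministic equivalent for the resolvent at complex arguments is established, and the Mar\v{c}enko--Pastur equation is solved.
\item The equivalent is differentiated in order to reach the squared inverse.
\item The argument is sent to zero, which calls for a theorem on the smallest eigenvalue such as that of \citet{baiyin}.
\item Further bilinear forms are estimated in order to remove the sample mean.
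\end{enumerate}
Overlapping samples then need a second, conditional, deterministic equivalent. The first step is substantial by itself. \citet{rubio} assume more than eight moments, and \citet{stark} give a counterexample to an auxiliary lemma in their proof. The replacement proof of \citet{stark} assumes eight moments for almost sure convergence and keeps the argument away from zero. With four moments one can appeal to \citet{bmp}, but the smallest eigenvalue and the sample mean still have to be treated.

In the appendix, the first two steps and the conditional equivalent are replaced by the single real identity \eqref{identity}. The ridge parameter in it tends to zero, so the equations to be solved are linear. The fourth step disappears when a constant coordinate is appended to the data, as for an intercept in regression. For the third step, the identity supplies a trace bound on part of the sample, and the remaining observations push the smallest eigenvalue away from zero. Any positive speed of this push suffices, so no sharp estimate is needed even when the concentration ratio is close to one. No truncation, complex analysis or limiting spectral distribution is used.

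The individual devices are known. Leave-one-out expansions with martingale bounds are classical (see, \citet{baisil}, and \citet{yaskov16} for a short proof of the Mar\v{c}enko--Pastur theorem along these lines). The principle behind \eqref{identity} is that of generalized cross-validation (\citet{golub}). Its closest relatives are Lemma 3.1 of \citet{stark} for one sample, and the results of \citet{bellec} and \citet[Appendix B]{pintelas} for two overlapping fits. The eigenvalue push is the barrier step of \citet{bss}, which was applied to random vectors by \citet{sv} and refined by \citet{yaskov14} and \citet{chafai}. What we add is the way these devices are combined, in particular the use of the vanishing ridge as the starting point of the barrier.

\section{Summary}\label{sec:summary}

Asymptotically, the out-of-sample covariance of two sample GMV portfolios, relative to $V_{GMV}$, depends only on the dimension, the two sample sizes and the number of shared observations. This fact has an elementary proof under $4+\varepsilon$ moments, and it determines the optimal dynamic shrinkage intensities. For non-overlapping samples they are those of \citet{bpt}. For overlapping samples their recursion is valid once $D_{j,i}$ is replaced by $1/(1-C_i)$. The effect of this change on their numerical results has not been examined here.

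{\footnotesize
\begin{thebibliography}{99}

\bibitem[Bai et~al.(2007)]{bmp}
Bai, Z.~D., Miao, B.~Q. and Pan, G.~M. (2007). On asymptotics of eigenvectors of large sample covariance matrix. \emph{Annals of Probability} 35, 1532--1572.

\bibitem[Bai and Silverstein(2010)]{baisil}
Bai, Z.~D. and Silverstein, J.~W. (2010). \emph{Spectral Analysis of Large Dimensional Random Matrices}, 2nd ed. Springer.

\bibitem[Bai and Yin(1993)]{baiyin}
Bai, Z.~D. and Yin, Y.~Q. (1993). Limit of the smallest eigenvalue of a large dimensional sample covariance matrix. \emph{Annals of Probability} 21, 1275--1294.

\bibitem[Batson et~al.(2012)]{bss}
Batson, J., Spielman, D.~A. and Srivastava, N. (2012). Twice-Ramanujan sparsifiers. \emph{SIAM Journal on Computing} 41, 1704--1721.

\bibitem[Bellec et~al.(2023)]{bellec}
Bellec, P.~C., Du, J.-H., Koriyama, T., Patil, P. and Tan, K. (2023). Corrected generalized cross-validation for finite ensembles of penalized estimators. arXiv:2310.01374.

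\bibitem[Bodnar et~al.(2023)]{bop}
Bodnar, T., Okhrin, Y. and Parolya, N. (2023). Optimal shrinkage-based portfolio selection in high dimensions. \emph{Journal of Business \& Economic Statistics} 41, 140--156. arXiv:1611.01958.

\bibitem[Bodnar et~al.(2018)]{bps}
Bodnar, T., Parolya, N. and Schmid, W. (2018). Estimation of the global minimum variance portfolio in high dimensions. \emph{European Journal of Operational Research} 266, 371--390.

\bibitem[Bodnar et~al.(2021)]{bpt}
Bodnar, T., Parolya, N. and Thors\'en, E. (2021). Dynamic shrinkage estimation of the high-dimensional minimum-variance portfolio. arXiv:2106.02131. Journal version in \emph{IEEE Transactions on Signal Processing} (2023).

\bibitem[Burkholder(1973)]{burkholder}
Burkholder, D.~L. (1973). Distribution function inequalities for martingales. \emph{Annals of Probability} 1, 19--42.

\bibitem[Chafa\"{\i} and Tikhomirov(2018)]{chafai}
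Chafa\"{\i}, D. and Tikhomirov, K. (2018). On the convergence of the extremal eigenvalues of empirical covariance matrices with dependence. \emph{Probability Theory and Related Fields} 170, 847--889.

\bibitem[Frahm and Memmel(2010)]{frahm}
Frahm, G. and Memmel, C. (2010). Dominating estimators for minimum-variance portfolios. \emph{Journal of Econometrics} 159, 289--302.

\bibitem[Golub et~al.(1979)]{golub}
Golub, G.~H., Heath, M. and Wahba, G. (1979). Generalized cross-validation as a method for choosing a good ridge parameter. \emph{Technometrics} 21, 215--223.

\bibitem[LeJeune et~al.(2020)]{lejeune}
LeJeune, D., Javadi, H. and Baraniuk, R.~G. (2020). The implicit regularization of ordinary least squares ensembles. \emph{Proceedings of AISTATS 2020}.

\bibitem[Markowitz(1952)]{markowitz}
Markowitz, H. (1952). Portfolio selection. \emph{Journal of Finance} 7, 77--91.

\bibitem[Okhrin and Schmid(2006)]{okhrin}
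Okhrin, Y. and Schmid, W. (2006). Distributional properties of portfolio weights. \emph{Journal of Econometrics} 134, 235--256.

\bibitem[Patil et~al.(2023)]{patil}
Patil, P., Du, J.-H. and Kuchibhotla, A.~K. (2023). Bagging in overparameterized learning: risk characterization and risk monotonization. \emph{Journal of Machine Learning Research} 24.

\bibitem[Pintelas(2026)]{pintelas}
Pintelas, E. (2026). The variance of cross-validation in the proportional regime: exact laws and critical learners. arXiv:2612.41595.

\bibitem[Rubio and Mestre(2011)]{rubio}
Rubio, F. and Mestre, X. (2011). Spectral convergence for a general class of random matrices. \emph{Statistics \& Probability Letters} 81, 592--602.

\bibitem[Srivastava and Vershynin(2013)]{sv}
Srivastava, N. and Vershynin, R. (2013). Covariance estimation for distributions with $2+\varepsilon$ moments. \emph{Annals of Probability} 41, 3081--3111.

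\bibitem[Stark and D\"ornemann(2026)]{stark}
Stark, T. and D\"ornemann, N. (2026). Quantitative resolvent calculus for sample covariance matrices. arXiv:2610.33087.

\bibitem[Yaskov(2014)]{yaskov14}
Yaskov, P. (2014). Lower bounds on the smallest eigenvalue of a sample covariance matrix. \emph{Electronic Communications in Probability} 19. arXiv:1409.6188.

\bibitem[Yaskov(2016)]{yaskov16}
Yaskov, P. (2016). A short proof of the Marchenko--Pastur theorem. \emph{Comptes Rendus Math\'ematique} 354. arXiv:1506.04922.

\end{thebibliography}
}

\section{Appendix: Proofs}

We fix the notation, prove three lemmas, and then deduce the theorems. Write $\|\ba\|$ for the Euclidean norm, $\|F\|_r=(\E|F|^r)^{1/r}$, and $q=2+\varepsilon/2$. The constants implied by $\lesssim$ and $O(\cdot)$ do not depend on $p$, on the observation index $s$, or on the vectors and matrices involved.

The inequality of \citet{burkholder} states that $\|\sum_kU_k\|_r\lesssim\|(\sum_kU_k^2)^{1/2}\|_r$ for martingale differences $U_k$ and fixed $r\ge2$. Let $F$ be a function of finitely many independent random vectors, and let $F_k$ be any function of them that does not involve the $k$th. The $k$th difference of the Doob martingale of $F$ is also that of $F-F_k$, so Minkowski's inequality gives
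\begin{equation}\label{burk}
\|F-\E F\|_r^2\lesssim\sum_k\|F-F_k\|_r^2 .
\end{equation}

Put $d=p+1$ and $\bz_s=d^{-1/2}(\bx_s^\top,1)^\top$. For a nonrandom vector $\ba$ and a nonrandom symmetric matrix $\bB$,
\begin{equation}\label{moments}
\E\,\bz_s\bz_s^\top=\frac{\bI}{d},\qquad
\|\ba^\top\bz_s\|_{2q}\lesssim\frac{\|\ba\|}{\sqrt d},\qquad
\Var(\bz_s^\top\bB\bz_s)\lesssim\frac{\tr\bB^2}{d^2}.
\end{equation}
The second relation is \eqref{burk} for a sum of independent terms. For the third, split the form into its parts in $x_{sk}^2$, in $x_{sk}x_{sl}$ with $k<l$, and in $x_{sk}$; each part is a sum of uncorrelated terms.

A \emph{window} is a nonrandom set $J$ of observation indices with $p/|J|\to c_J\in(0,1)$, and we put $\gamma_J=1/c_J-1$. For any index set $J$ let
\[
\bA_J=\sum_{s\in J}\bz_s\bz_s^\top
\quad\text{and}\quad
\bG_J=(\bA_J+\rho\bI)^{-1}
\quad\text{with}\quad \rho=\frac{1}{\log d}.
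\]
The operator norm of $\bG_J$ is at most $1/\rho$, and $\bG_\emptyset=\bI/\rho$.

\begin{lemma}\label{lem1}
Let $J,L$ be windows and let $\bxi,\bth\in\mathbb{R}^d$ be nonrandom unit vectors. With $c_{JL}$ as in \eqref{key},
\begin{equation}\label{ridge}
\frac{\tr\bG_J}{d}\as\frac1{\gamma_J},\qquad
\bxi^\top\bG_J\bth-\frac{\bxi^\top\bth}{\gamma_J}\as0,\qquad
\bxi^\top\bG_L\bG_J\bth-\frac{\bxi^\top\bth}{\gamma_J\gamma_L(1-c_{JL})}\as0 .
\end{equation}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem1}]
In the first two steps we also allow $L=\emptyset$. Let $\bff=\bG_L\bxi$ and $\bg=\bG_J\bth$. Their leave-one-out versions $\bff_s=\bG_{L\setminus s}\bxi$ and $\bg_s=\bG_{J\setminus s}\bth$ are independent of $\bz_s$ and have norms at most $1/\rho$. For $s\in J$ the Sherman--Morrison formula gives
\begin{equation}\label{sm}
\bg-\bg_s=-(\bz_s^\top\bg_s)\bG_J\bz_s,\qquad
\bG_J\bz_s=\omega_{Js}\bG_{J\setminus s}\bz_s,\qquad
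\omega_{Js}=\frac{1}{1+\bz_s^\top\bG_{J\setminus s}\bz_s}.
\end{equation}
In particular, $\bz_s^\top\bg=\omega_{Js}\bz_s^\top\bg_s$ and $\rho\|\bG_J\bz_s\|^2\le\bz_s^\top\bG_J\bz_s=1-\omega_{Js}\le1$. For $s\notin J$ we have $\bg=\bg_s$, and we set $\omega_{Js}=1$. The same relations hold for $\bff$ and $L$.

\emph{Step 1: reduction to expectations.} Expanding $\bff^\top\bg$ around $\bff_s$ and $\bg_s$ by \eqref{sm}, we get
\[
|\bff^\top\bg-\bff_s^\top\bg_s|\le
|\bz_s^\top\bff_s|\,|\bz_s^\top\bG_{L\setminus s}\bg_s|
+|\bz_s^\top\bg_s|\,|\bz_s^\top\bG_{J\setminus s}\bff_s|
+\rho^{-1}|\bz_s^\top\bff_s|\,|\bz_s^\top\bg_s| .
\]
Given the other observations, each term is a product of two linear forms in $\bz_s$. The Cauchy--Schwarz inequality with \eqref{moments}, followed by \eqref{burk}, yields
\begin{equation}\label{conc}
\|\bff^\top\bg-\bff_s^\top\bg_s\|_q\lesssim\rho^{-3}d^{-1}
\quad\text{and}\quad
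\|\bff^\top\bg-\E\,\bff^\top\bg\|_q\lesssim\rho^{-3}d^{-1/2}.
\end{equation}
The case $L=\emptyset$ shows that $\|\bxi^\top\bG_J\bth-\E\,\bxi^\top\bG_J\bth\|_q\lesssim\rho^{-2}d^{-1/2}$. Averaging over the coordinate vectors $\bxi=\bth$ gives the same bound for $\tr\bG_J/d$. Since $q>2$, the $q$th powers of these bounds on the fluctuations are summable in $p$. By Markov's inequality and the Borel--Cantelli lemma, it suffices to prove \eqref{ridge} for the expectations.

\emph{Step 2: the identity.} Multiplying $\bth=(\rho\bI+\bA_J)\bg$ by $\bff^\top$ gives
\begin{equation}\label{identity}
\bxi^\top\bG_L\bth=\rho\,\bff^\top\bg+\sum_{s\in J}\omega_{Js}\,\omega_{Ls}\,(\bz_s^\top\bff_s)(\bz_s^\top\bg_s).
\end{equation}
Let $\tau_J=\E\tr\bG_J/d$ and $\kappa_J=1/(1+\tau_J)$. For $s\in J$,
\[
\|\omega_{Js}-\kappa_J\|_2\le\|\bz_s^\top\bG_{J\setminus s}\bz_s-\tau_J\|_2\lesssim\rho^{-2}d^{-1/2}.
\]
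Indeed, replacing the quadratic form by $\tr\bG_{J\setminus s}/d$ costs $O(\rho^{-1}d^{-1/2})$ by \eqref{moments}. Replacing this by $\tr\bG_J/d$ costs at most $1/(\rho d)$, because $\bG_{J\setminus s}-\bG_J$ has rank one and norm at most $1/\rho$. Step 1 bounds the remaining distance to $\tau_J$. The same estimate holds for $\omega_{Ls}-\kappa_L$ when $s\in L$.

By \eqref{moments} and \eqref{conc}, we also have $\|(\bz_s^\top\bff_s)(\bz_s^\top\bg_s)\|_2\lesssim\rho^{-2}d^{-1}$ and
\[
\E\,(\bz_s^\top\bff_s)(\bz_s^\top\bg_s)=d^{-1}\E\,\bff_s^\top\bg_s=d^{-1}\E\,\bff^\top\bg+O(\rho^{-3}d^{-2}).
\]
All the $\omega$'s and $\kappa$'s lie in $(0,1]$. Taking expectations in \eqref{identity} and using the Cauchy--Schwarz inequality, we therefore obtain
\begin{equation}\label{mean}
\E\,\bxi^\top\bG_L\bth=\Bigl(\rho+\kappa_J\frac{|J\setminus L|+\kappa_L|J\cap L|}{d}\Bigr)\E\,\bxi^\top\bG_L\bG_J\bth+O(\rho^{-4}d^{-1/2}).
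\end{equation}

\emph{Step 3: the limits.} For $L=\emptyset$, equation \eqref{mean} multiplied by $\rho$ reads
\begin{equation}\label{empty}
\bxi^\top\bth=(\rho+\kappa_J|J|/d)\,\E\,\bxi^\top\bG_J\bth+o(1),
\end{equation}
uniformly in $\bxi$ and $\bth$. Averaging over the coordinate vectors and using $\kappa_J\tau_J=1-\kappa_J$, we find
\[
1=\rho\tau_J+(1-\kappa_J)|J|/d+o(1).
\]
As $\rho\tau_J\ge0$, this forces $\liminf\kappa_J\ge1-c_J>0$. Hence $\tau_J$ is bounded and $\rho\tau_J\to0$, so the same equation gives $\kappa_J\to1-c_J$. Thus $\tau_J\to1/\gamma_J$, which is the first limit. Since $\kappa_J|J|/d\to\gamma_J$, the second limit follows from \eqref{empty}. Finally, let $L$ be a window. The left side of \eqref{mean} is then $\bxi^\top\bth/\gamma_L+o(1)$. The bracket is $\gamma_J(1-c_{JL})+o(1)$, which stays away from zero because $c_{JL}\le p/|J|$. This gives the third limit.
\end{proof}

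\begin{lemma}\label{lem2}
For every window $J$, almost surely $\liminf\lambda_{\min}(\bA_J)>0$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem2}]
Set aside $m=\lfloor(|J|-p)/2\rfloor$ indices of $J$. Then $m/d\to\gamma_J/2>0$, and the other indices still form a window $J_0$. Let $\phi=1+1/\gamma_{J_0}$, and call a matrix $\bM$ \emph{admissible} if it is positive definite and $\tr\bM^{-1}\le\phi d$. By Lemma \ref{lem1}, almost surely $\bA_{J_0}+\rho\bI$ is admissible for all large $p$.

Fix an admissible $\bM$ and put $\delta=1/(4\phi d)$. Since $\lambda_{\min}(\bM)\ge4\delta$, the matrix $\bH=(\bM-\delta\bI)^{-1}$ satisfies $\bM^{-1}\preceq\bH\preceq2\bM^{-1}$. Hence $\tr\bH-\tr\bM^{-1}=\delta\tr(\bH\bM^{-1})\le\delta\tr\bH^2$, and by the Sherman--Morrison formula
\[
\tr(\bM-\delta\bI+\bz_s\bz_s^\top)^{-1}\le\tr\bM^{-1}+\delta\tr\bH^2-\frac{\bz_s^\top\bH^2\bz_s}{1+\bz_s^\top\bH\bz_s}.
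\]
So $\bM-\delta\bI+\bz_s\bz_s^\top$ is admissible whenever
\[
Q=\frac{\bz_s^\top\bH^2\bz_s}{\delta\tr\bH^2}-\bz_s^\top\bH\bz_s-1\ge0 .
\]
By \eqref{moments}, $\E Q\ge4\phi-2\phi-1\ge\phi$ and $\Var Q\lesssim d^{-2}(1/\delta+\tr\bH)^2\le36\phi^2$, where the Frobenius norms of positive definite matrices were bounded by their traces. The Cauchy--Schwarz inequality gives $\mathbb{P}(Q\ge0)\ge(\E Q)^2/\E Q^2\ge\alpha$ for a constant $\alpha>0$.

Now condition on the observations in $J_0$ and suppose that $\bA_{J_0}+\rho\bI$ is admissible. Add to it the $m$ matrices $\bz_s\bz_s^\top$ that were set aside, one at a time, and subtract $\delta\bI$ at each step at which $Q\ge0$ for the current matrix. The matrix stays admissible, since adding $\bz_s\bz_s^\top$ alone also preserves admissibility. Given the past, each step makes a subtraction with probability at least $\alpha$. The number $\nu$ of subtractions therefore satisfies $\E e^{-\nu}\le(1-\alpha/2)^m$, so $\mathbb{P}(\nu<\alpha m/4)\le e^{-\alpha m/4}$, which is summable. The final matrix $\bA_J+(\rho-\nu\delta)\bI$ is positive definite. Hence, almost surely for all large $p$,
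\[
\lambda_{\min}(\bA_J)\ge\frac{\alpha m}{16\phi d}-\rho,
\]
and the right side tends to $\alpha\gamma_J/(32\phi)>0$.
\end{proof}

\begin{lemma}\label{lem3}
Let $J,L$ be windows and let $r_{\bb}$ be bounded. Then \eqref{key} holds almost surely.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem3}]
By Lemma \ref{lem2}, almost surely $\bA_J^{-1}$ exists for large $p$ and is bounded in operator norm, and $\bA_J^{-1}-\bG_J=\rho\bA_J^{-1}\bG_J\to0$ in that norm. So \eqref{ridge} holds with $\bA_J^{-1},\bA_L^{-1}$ in place of $\bG_J,\bG_L$. By block inversion, the upper left $p\times p$ block of $\bA_J^{-1}$ is
\[
\bP_J=d\Bigl(\sum_{s\in J}\bx_s\bx_s^\top-|J|\,\bar\bx_J\bar\bx_J^\top\Bigr)^{-1}=\frac{d}{|J|-1}\,\bSigma^{1/2}\bS_J^{-1}\bSigma^{1/2}.
\]
Let $\bu=V_{GMV}^{1/2}\bSigma^{-1/2}\bOne_p$ and $\bv=V_{GMV}^{-1/2}\bSigma^{1/2}\bb$. Then $\|\bu\|=1$, $\bv^\top\bu=1$, $\|\bv\|^2=1+r_{\bb}$ is bounded, and
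\begin{equation}\label{ratios}
\frac{\bb^\top\bSigma\hbw_J}{V_{GMV}}=\frac{\bv^\top\bP_J\bu}{\bu^\top\bP_J\bu},\qquad
\frac{\hbw_L^\top\bSigma\hbw_J}{V_{GMV}}=\frac{\bu^\top\bP_L\bP_J\bu}{(\bu^\top\bP_L\bu)(\bu^\top\bP_J\bu)}.
\end{equation}
Take $\bth=(\bu^\top,0)^\top$, so that $\bA_J^{-1}\bth$ consists of $\bP_J\bu$ and one last coordinate. By the second limit in \eqref{ridge}, this coordinate tends to zero, and both $\bu^\top\bP_J\bu$ and $\bv^\top\bP_J\bu$ tend to $1/\gamma_J$. The same holds for $L$. The third limit with $\bxi=\bth$ then gives $\bu^\top\bP_L\bP_J\bu=[\gamma_J\gamma_L(1-c_{JL})]^{-1}+o(1)$. Substitution in \eqref{ratios} proves \eqref{key}.
\end{proof}

For a portfolio $\bw$ define its error $\be(\bw)=V_{GMV}^{-1/2}\bSigma^{1/2}(\bw-\bw_{GMV})$. Since $\bSigma\bw_{GMV}=V_{GMV}\bOne_p$, any two portfolios satisfy $\be(\bw)^\top\be(\bw')=\bw^\top\bSigma\bw'/V_{GMV}-1$, and in particular $\|\be(\bw)\|^2=r_{\bw}$. In either sampling scheme, let $\be_i$ be the error of the $i$th sample portfolio and $\bh_i$ that of the $i$th shrinkage portfolio, with $\bh_0=\be(\bb)$. Then \eqref{recursion} and \eqref{intensity} become
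\begin{equation}\label{geometry}
\bh_i=\psi\,\be_i+(1-\psi)\bh_{i-1}
\quad\text{with}\quad
\psi=\frac{\bh_{i-1}^\top(\bh_{i-1}-\be_i)}{\|\bh_{i-1}-\be_i\|^2},
\end{equation}
where $\psi$ stands for $\psi_{n_i}^*$ or $\Psi_{N_i}^*$. In both proofs we fix a realization for which \eqref{key} holds for the finitely many windows involved.

\begin{proof}[Proof of Theorem \ref{th1}]
Let $a_i=c_i/(1-c_i)$. The windows are disjoint, so \eqref{key} gives
\[
\|\be_i\|^2\to a_i,\qquad \bh_0^\top\be_i\to0,\qquad \be_j^\top\be_i\to0\quad(1\le j<i).
\]
Note that $\psi_j^*\in[0,1]$ and that the $r_j$ are nonnegative and bounded. Suppose that the assertions hold before step $i$; for $i=1$ we only need $\|\bh_0\|^2=r_0$. Then $\bh_{i-1}$ is a combination of $\bh_0,\be_1,\dots,\be_{i-1}$ with bounded coefficients, so $\bh_{i-1}^\top\be_i\to0$. As $a_i>0$, equation \eqref{geometry} yields
\[
\psi_{n_i}^*=\frac{r_{i-1}+o(1)}{r_{i-1}+a_i+o(1)}=\psi_i^*+o(1)
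\]
and $\|\bh_i\|^2=(\psi_i^*)^2a_i+(1-\psi_i^*)^2r_{i-1}+o(1)=r_i+o(1)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th2}]
Let $a_i=C_i/(1-C_i)$. The windows are nested, so \eqref{key} gives
\[
\bh_0^\top\be_i\to0,\qquad \be_j^\top\be_i\to a_i\quad(1\le j\le i).
\]
We prove the assertions by induction, together with the claims that $\Psi_i^*$ is bounded for large $p$ and that $\liminf\beta_i>0$. Suppose that all of this holds before step $i$. Then $\bh_{i-1}$ is a combination of $\bh_0,\be_1,\dots,\be_{i-1}$ whose coefficients are bounded and sum to one, and the coefficient of $\bh_0$ is $\beta_{i-1}+o(1)$. Hence
\[
\bh_{i-1}^\top\be_i=(1-\beta_{i-1})a_i+o(1)=K_i-1+o(1).
\]
The denominator of $\Psi_i^*$ in \eqref{limits2} equals $\Delta_i=R_{i-1}+a_i-2(K_i-1)$, and we obtain
\[
\|\be_i-\bh_{i-1}\|^2=\Delta_i+o(1),\qquad
\be_i^\top(\be_i-\bh_{i-1})=\beta_{i-1}a_i+o(1).
\]
So $\Delta_i$ is bounded, and the Cauchy--Schwarz inequality gives $\Delta_i\ge\beta_{i-1}^2a_i+o(1)$, which stays away from zero. By \eqref{limits2}, $1-\Psi_i^*=\beta_{i-1}a_i/\Delta_i$. Thus $\Psi_i^*$ is bounded and $\beta_i=\beta_{i-1}^2a_i/\Delta_i$ stays away from zero. By \eqref{geometry},
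\[
1-\Psi_{N_i}^*=\frac{\be_i^\top(\be_i-\bh_{i-1})}{\|\be_i-\bh_{i-1}\|^2}=1-\Psi_i^*+o(1).
\]
Expanding the squared norm of $\bh_i$ in \eqref{geometry} and comparing with \eqref{limits3} gives $\|\bh_i\|^2=R_i+o(1)$, which completes the induction.
\end{proof}

\end{document}
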